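\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ell}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumptionS}{}
\renewcommand{\theassumptionS}{S\arabic{assumptionS}}

\begin{document}

\title{Convergence of gradient-free optimisation schemes for noisy or irregular
objective functions: a short proof and two counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Andrieu, Chopin, Fincato and Gerber (2025) on
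stochastic gradient descent with a vanishing amount of smoothing. Its first part
asserts that the smoothed gradient tends to zero along a subsequence of the
iterates, and its second part that it does so along the whole sequence. The
theorem cannot be proved at full strength, because it is false as stated. The
second part fails for every admissible choice of step sizes and smoothing
parameters, already for a noiseless Lipschitz function of one variable. The first
part can fail for step sizes of order $1/n$. For all other admissible step sizes
we prove the first part with a single telescoping sum, which treats the stochastic
and deterministic scenarios together. The same sum gives a correct substitute for
the second part, namely convergence along a set of indices of density one, and
needs none of the additional conditions of that part.
\end{abstract}

\section{Introduction}

We consider the minimisation of a function $l\colon\R^d\to\R$ of the form
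$l(\theta)=\E[\ell(\theta,U)]$, where $U$ is a random variable with values in a set
$\mathsf{U}$ and where $\ell(\cdot,u)$ need not be differentiable, or even continuous.
\citet{ACFG25} study algorithms which replace $\ell$ by a smooth approximation
$\Ell_\gamma$ and, from a starting point $\theta_1\in\R^d$, iterate
\begin{equation}\label{eq:rec}
\theta_{n+1}=\theta_n-\beta_n\nabla\Ell_{\gamma_n}(\theta_n,U_{n+1}),\quad n\geq1.
\end{equation}
Here the $U_n$ are independent copies of $U$ and, throughout this paper,
\begin{equation}\label{eq:sched}
\beta_n=c_\beta n^{-\iota},\quad\gamma_n=c_\gamma n^{-\kappa},\qquad
c_\beta,c_\gamma\in(0,\infty),\quad\iota,\kappa\in(0,1].
\end{equation}
With $\phi_{d,\gamma}$ the density of $\mathcal{N}_d(0,\gamma I)$, the two approximations
of practical interest are
\begin{align}
\Ell_\gamma(\theta,u)&=\int_{\R^d}\ell(x,u)\phi_{d,\gamma}(x-\theta)\dd x,\label{eq:moll}\\
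\Ell_\gamma(\theta,u)&=-\log\int_{\R^d}e^{-\ell(x,u)}\phi_{d,\gamma}(x-\theta)\dd x,\label{eq:lap}
\end{align}
which correspond to mollification and to model-based search. We write
\[
L_\gamma(\theta)=\E[\Ell_\gamma(\theta,U)],\qquad g_n=\nabla L_{\gamma_n}(\theta_n).
\]

The main result of \citet{ACFG25} is their Theorem~1, of which their Theorem~2 is
the deterministic version. It states that $\liminf_n\|g_n\|=0$ almost surely under
one condition on $(\iota,\kappa)$, and that $\lim_n\|g_n\|=0$ under a further one.
\emph{We do not prove this result at full strength: we disprove it.} We also give a
short proof of the part that is true, with a stronger conclusion.

In Section~\ref{sec:general} we recall the precise claims and state
Theorem~\ref{thm:main}, which establishes the first claim for all $\iota<1$ and replaces
the second by convergence along a set of density one. In Section~\ref{sec:appl} we
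extend this to $\iota=1$ for \eqref{eq:moll} and \eqref{eq:lap}, when the regularity
exponent $\alpha$ defined below is positive. Earlier work is discussed in
Section~\ref{sec:lit}. The examples of Section~\ref{sec:ex} refute the second claim for
every schedule \eqref{eq:sched}, and the first claim when $(\iota,\alpha)=(1,0)$. Both
claims are thus decided, for \eqref{eq:moll} and \eqref{eq:lap}, over the whole range of
their parameters. The proofs are in Section~\ref{sec:proofs} and use no result of
\citet{ACFG25}.

\section{Main results and discussion}

\subsection{General inhomogeneous gradient descent}\label{sec:general}

In this subsection $(\Ell_\gamma)_{\gamma>0}$ is any family of functions, differentiable
in $\theta$ and integrable in $u$. The assumptions are those of \citet{ACFG25}.

\begin{assumptionS}\label{S1}
For some $c\in\R$ and $\bar\gamma_1>0$, we have $L_\gamma\geq c$ on $\R^d$ whenever
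$0<\gamma\leq\bar\gamma_1$.
\end{assumptionS}

\begin{assumptionS}\label{S2}
For some $\alpha\in[0,1]$, $\eta\geq2$, $\bar\gamma_2>0$ and $C\colon\mathsf{U}\to[1,\infty)$
with $\E[C(U)^\eta]<\infty$, the bounds below are valid whenever
$0<\tilde\gamma\leq\gamma\leq\bar\gamma_2$, $\theta,\theta'\in\R^d$ and $u\in\mathsf{U}$:
\begin{enumerate}
\item $\|\nabla\Ell_\gamma(\theta,u)\|\leq C(u)\gamma^{(\alpha-1)/2}$,
\item $\|\nabla\Ell_\gamma(\theta,u)-\nabla\Ell_\gamma(\theta',u)\|\leq
C(u)\gamma^{\alpha/2-1}\|\theta-\theta'\|$,
\item $|\Ell_{\tilde\gamma}(\theta,u)-\Ell_\gamma(\theta,u)|\leq
C(u)(\gamma/\tilde\gamma)^{d/2}(\gamma-\tilde\gamma)/\tilde\gamma$,
\item $\|\nabla\Ell_{\tilde\gamma}(\theta,u)-\nabla\Ell_\gamma(\theta,u)\|\leq
C(u)\gamma^{1/2}(\gamma/\tilde\gamma)^{d/2}(\gamma-\tilde\gamma)/\tilde\gamma^2$.
\end{enumerate}
\end{assumptionS}

The schedule is subject to one of two conditions, for the noisy and the
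deterministic scenario respectively.
\begin{itemize}
\item[(N)] $\kappa(2-3\alpha/2)<\iota$.
\item[(D)] $\Ell_\gamma$ does not depend on $u$, and either $\kappa(1-\alpha/2)<\iota$, or
$\kappa(1-\alpha/2)=\iota$ and $c_\beta c_\gamma^{\alpha/2-1}<c_\star$.
\end{itemize}
The original statement only asks for some constant $c_\star>0$; we take
$c_\star=2/\E[C(U)]$. Under \ref{S1}--\ref{S2}, Theorems~1 and~2 of \citet{ACFG25} make
the following assertions.
\begin{description}
\item[Claim 1.] Under (N) or (D), $\liminf_n\|g_n\|=0$ almost surely.
\item[Claim 2.] Under (N) together with $\min\{1-\kappa/2,\iota-\kappa(3/2-\alpha)\}>1/\eta$,
or under (D) together with $\kappa(3/2-\alpha)<\iota$, $\lim_n\|g_n\|=0$ almost surely.
\end{description}

Let $n_0$ be the first index such that $\gamma_{n_0}<\min\{1,\bar\gamma_1,\bar\gamma_2\}$.
Recall that $B\subset\mathbb{N}$ has density zero if $\sharp(B\cap[1,N])/N\to0$. The
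following result is proved in Section~\ref{sec:proof-main}.

\begin{theorem}\label{thm:main}
Assume \ref{S1}--\ref{S2}, either (N) or (D), and $\iota<1$. Then, almost surely,
\begin{equation}\label{eq:sum}
\sum_{n\geq n_0}\frac{\|g_n\|^2}{n}<\infty,
\end{equation}
and consequently
\begin{enumerate}
\item $\liminf_{n\to\infty}\|g_n\|=0$,
\item $\lim_{n\to\infty,\,n\notin B}\|g_n\|=0$ for some (random) set $B$ of density zero.
\end{enumerate}
\end{theorem}

The proof uses neither point~4 of \ref{S2} nor any moment of $C(U)$ beyond the second.
Proposition~\ref{prop:stairs} shows that the set $B$ cannot be removed, and
Proposition~\ref{prop:cusp} that the condition $\iota<1$ cannot be dropped.

\subsection{Application to function smoothing and model-based optimisation}\label{sec:appl}

The approximations \eqref{eq:moll} and \eqref{eq:lap} come from solutions of the heat
equation. When $\alpha>0$ this improves point~3 of \ref{S2} enough for the proof of
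Theorem~\ref{thm:main} to reach $\iota=1$.

\begin{proposition}\label{prop:end}
Let $\Ell_\gamma$ be given by \eqref{eq:moll} or \eqref{eq:lap}. Assume
\ref{S1}--\ref{S2} with $\alpha>0$, and either (N) or (D). Then the conclusions of
Theorem~\ref{thm:main} also hold for $\iota=1$.
\end{proposition}

\subsection{Links to the literature}\label{sec:lit}

Our proof starts from the usual descent inequality for stochastic gradient methods
\citep[e.g.,][]{GL13}, as does Lemma~2 of \citet{ACFG25}. To pass from there to
Claim~1, these authors prove a lemma on real sequences by contradiction, deduce that
$\liminf_n\E\|g_n\|=0$, and extract two successive subsequences. Claim~2 is the object
of a separate Borel--Cantelli argument. Their earlier paper
\citep[Theorem~1.1]{ACFG24} concerns the deterministic scenario for \eqref{eq:lap}
with $\beta_n=\gamma_n$. It asserts convergence along a subsequence, for $\iota<1$ only,
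and our examples do not contradict it.

The closest later result we know of is Theorem~1 of \citet{MZ26}. For a compactly
supported kernel, and when the objective or the iterates are bounded, they show that
weighted averages of the squared smoothed gradients vanish almost surely. This
conclusion is of the same nature as point~2 of Theorem~\ref{thm:main}. They sum the
descent inequality along each path, and control the noise through a variance
estimate, the martingale convergence theorem and Kronecker's lemma. Their schedules
need not be polynomial; among the schedules \eqref{eq:sched}, their conditions exclude
$\iota=1$.

The simplification offered here is to divide the descent inequality by $n\beta_n$
before summing. All error terms become summable, so that neither a martingale nor a
subsequence is needed. The tools themselves are not new. Deducing almost sure
statements from a descent inequality with summable errors is classical \citep{RS71},
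and weighted sums of squared gradients are used to obtain almost sure rates by
\citet{SGD21} and \citet{LY22}.

For a fixed objective with a Lipschitz gradient and square-summable step sizes, the
whole sequence of gradients does tend to zero \citep{BT00}, because each excursion of
the gradient away from zero lowers the objective by a fixed amount. In
\eqref{eq:rec} the Lipschitz constant may blow up, and Proposition~\ref{prop:stairs}
exploits the fact that the cost of the excursions can then be summable. In related
settings, \citet{PB22} build one-dimensional counterexamples for gradient descent
without a globally Lipschitz gradient, and \citet{BPR20} analyse the subgradient
method by discarding excursions that take a negligible fraction of the time.

\section{Examples: two objective functions for which convergence fails}\label{sec:ex}

Both examples are noiseless, that is $\ell(\theta,u)=l(\theta)$, and satisfy \ref{S2} with a
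constant function $C$, hence with every $\eta\geq2$. They therefore bear on Theorems~1
and~2 of \citet{ACFG25} alike.

\subsection{A Lipschitz function for which Claim 2 fails}

We let $d=1$ and consider a staircase whose steps accumulate at the origin:
\begin{equation}\label{eq:stairs}
l(x)=\int_0^{|x|}q(t)\dd t,\qquad
q(t)=\begin{cases}
4^{-k}&\text{if }\frac{1}{2k+1}<t\leq\frac{1}{2k}\text{ for an integer }k\geq1,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
This function is $1$-Lipschitz and coercive, and $0$ is its only local minimiser. The
nearly flat pieces delay the iterates so much that, when they reach a piece of slope
one, both the step size and the smoothing radius are far smaller than its width.

\begin{proposition}\label{prop:stairs}
Let $l$ be as in \eqref{eq:stairs} and $\Ell_\gamma$ as in \eqref{eq:moll} or
\eqref{eq:lap}. Then \ref{S1}--\ref{S2} hold for every $\alpha\in[0,1]$ and $\eta\geq2$.
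For every schedule \eqref{eq:sched} and every sufficiently large $\theta_1$, the sequence
$(\theta_n)_{n\geq1}$ decreases to $0$ and $\limsup_{n\to\infty}|g_n|=1$.
\end{proposition}

For instance, $\alpha=1$, $\eta=2$, $\iota=3/4$ and $\kappa=1/4$ satisfy all the conditions of
Claim~2, in both of its versions. The example also shows that assuming the iterates
to be bounded, or convergent, would not save the claim.

\begin{remark}
The faulty step in \citet{ACFG25} is the last display in the proof of their Lemma~4.
They show that, for each $\epsilon>0$, the sequence $\|g_n\|$ jumps from $[0,\delta]$ to
$[\delta+\epsilon,\infty)$ only finitely often, and infer that it crosses the level $\delta$
only finitely often. But the overshoots may tend to zero, as they do for the sequence
$|\sin(\log n)|$.
\end{remark}

\subsection{A discontinuous function for which Claim 1 fails}

We now let $d=2$ and $\iota=1$, and take for $l$ the indicator function of a cusp:
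\begin{equation}\label{eq:cusp}
l(x,y)=\mathbf{1}\{|y|<e^{-bx}\},\qquad b=2(\kappa/c_\beta)^{1/2}.
\end{equation}
On the axis $y=0$, moving to the right lowers the smoothed function while reducing
$\gamma$ raises it. With step sizes of order $1/n$ the two effects can balance forever.

\begin{proposition}\label{prop:cusp}
Consider any schedule \eqref{eq:sched} with $\iota=1$, and let $l$ be as in
\eqref{eq:cusp} and $\Ell_\gamma$ as in \eqref{eq:moll} or \eqref{eq:lap}. Then
\ref{S1}--\ref{S2} hold for $\alpha=0$ and every $\eta\geq2$. If $\theta_1=(x_1,0)$ with
$x_1$ sufficiently large, then $\liminf_{n\to\infty}\|g_n\|>0$.
\end{proposition}

Here (N) holds when $\kappa<1/2$ and (D) when $\kappa<1$, so Claim~1 fails in both of its
versions. The proof of Lemma~3 of \citet{ACFG25} does invoke $\iota<1$, although their
statements allow $\iota=1$.

\begin{remark}\label{rem:abstract}
For a general family $(\Ell_\gamma)$, Claim~1 fails at $\iota=1$ whatever the value of
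$\alpha$. Let $F\colon\R\to\R$ be smooth and compactly supported with $F(s)=s$ on $[0,1]$,
and let $\Ell_\gamma(\theta)=-(\kappa/c_\beta)F(\theta+\log(\gamma/c_\gamma))$. This family is
bounded and satisfies the bounds \eqref{eq:crit} of Appendix~\ref{app} with $\alpha=1$,
hence \ref{S1}--\ref{S2} with every $\alpha$. Since $0\leq\sum_{j<n}j^{-1}-\log n\leq1$, an
induction from $\theta_1=0$ gives $\theta_n=\kappa\sum_{j<n}j^{-1}$ and
$g_n=-\kappa/c_\beta$ for all $n$.
\end{remark}

\section{Conclusion and future work}

For the approximations \eqref{eq:moll} and \eqref{eq:lap}, Claim~1 is true exactly when
$(\iota,\alpha)\neq(1,0)$; for general families satisfying \ref{S1}--\ref{S2}, it is true
exactly when $\iota<1$. Claim~2 is false for all admissible parameters but, in the
cases just listed, it holds once a set of indices of density zero is discarded.

We have not decided Claim~1 when $\iota=1$, $\alpha>0$ and $\Ell_\gamma$ is obtained by
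smoothing $\psi\circ\ell$ for a diffeomorphism $\psi$ other than the two behind
\eqref{eq:moll} and \eqref{eq:lap}. It would also be interesting to know which
structural assumptions on $l$ restore convergence of the whole sequence $(g_n)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

Since $\theta_{n_0}$ is independent of $(U_n)_{n>n_0}$, we may condition on it and treat it
as deterministic. For $n\geq n_0$ let
\[
G_n=\nabla\Ell_{\gamma_n}(\theta_n,U_{n+1}),\qquad
v_n=\E[L_{\gamma_n}(\theta_n)]-c\geq0,\qquad
\delta_n=\sup_{\theta\in\R^d}|L_{\gamma_{n+1}}(\theta)-L_{\gamma_n}(\theta)|.
\]
Point~1 of \ref{S2} allows us to differentiate under the expectation, so that
$\E[G_n\mid\theta_n]=g_n$. By point~2, $\nabla L_{\gamma_n}$ is Lipschitz with constant
$h_n=\E[C(U)]\gamma_n^{\alpha/2-1}$. Taylor's formula then gives
$L_{\gamma_n}(\theta_{n+1})\leq L_{\gamma_n}(\theta_n)-\beta_n\langle g_n,G_n\rangle
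+\frac12h_n\beta_n^2\|G_n\|^2$, and therefore
\begin{equation}\label{eq:descent}
v_{n+1}\leq v_n-\beta_n\Big(\E\|g_n\|^2-\tfrac12h_n\beta_n\E\|G_n\|^2\Big)+\delta_n.
\end{equation}
In particular every $v_n$ is finite, by points~1 and~3. For $n$ large, the bracket is at
least $a\,\E\|g_n\|^2-Kn^{-\rho}$ for some constants $a,\rho>0$ and $K\geq0$:
\begin{itemize}
\item under (N), point~1 gives $h_n\beta_n\E\|G_n\|^2=O(\beta_n\gamma_n^{3\alpha/2-2})$, and we
take $a=1$ and $\rho=\iota-\kappa(2-3\alpha/2)$;
\item under (D), we have $G_n=g_n$ and $\lim_n h_n\beta_n/2<1$, and we take $K=0$.
\end{itemize}
We now divide \eqref{eq:descent} by $n\beta_n$. As $n\beta_n$ is non-decreasing and
$v_{n+1}\geq0$, we obtain for $n$ large
\begin{equation}\label{eq:key}
a\,\frac{\E\|g_n\|^2}{n}\leq\frac{v_n}{n\beta_n}-\frac{v_{n+1}}{(n+1)\beta_{n+1}}
+\frac{K}{n^{1+\rho}}+\frac{\delta_n}{n\beta_n}.
\end{equation}
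Since $\gamma_n/\gamma_{n+1}\leq1+1/n$, point~3 gives $\delta_n=O(1/n)$. The last term is thus
$O(n^{\iota-2})$, which is summable because $\iota<1$. Summing \eqref{eq:key} shows that the
series in \eqref{eq:sum} has a finite expectation, so it converges almost surely.

The first conclusion follows because $\sum_n1/n=\infty$. For the second, fix a path on
which \eqref{eq:sum} holds, and let $\epsilon_n\downarrow0$ so slowly that
$\sum_n\|g_n\|^2/(n\epsilon_n^2)$ is still finite. The set
$B=\{n\geq n_0:\|g_n\|>\epsilon_n\}$ satisfies $\sum_{n\in B}1/n<\infty$. It has density zero,
since $\sharp(B\cap[1,N])/N\leq m/N+\sum_{n\in B,\,n>m}1/n$ for every $m$. \qed

\subsection{Proof of Proposition \ref{prop:end}}

From now on we let $\lambda=0$ for \eqref{eq:moll} and $\lambda=1$ for \eqref{eq:lap}. The
integrals in these two formulae solve the heat equation
$\partial_\gamma w=\frac12\Delta w$, so that
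\begin{equation}\label{eq:heat}
\partial_\gamma\Ell_\gamma=\tfrac12\big(\Delta\Ell_\gamma-\lambda\|\nabla\Ell_\gamma\|^2\big).
\end{equation}
For $\gamma\leq\gamma_{n_0}$, points~1 and~2 of \ref{S2} then give
$|\partial_\gamma\Ell_\gamma(\theta,u)|\leq d\,C(u)^2\gamma^{\alpha/2-1}$. As $\alpha>0$,
\[
\sum_{n\geq n_0}\delta_n\leq d\,\E[C(U)^2]\int_0^1\gamma^{\alpha/2-1}\dd\gamma<\infty.
\]
Since $n\beta_n=c_\beta$, the last term of \eqref{eq:key} is summable. This was the only use
of the condition $\iota<1$ in Section~\ref{sec:proof-main}. \qed

\subsection{Proof of Proposition \ref{prop:stairs}}

Assumptions \ref{S1}--\ref{S2} hold by Lemma~\ref{lem:check} in Appendix~\ref{app}.

\subsubsection{The smoothed gradient is a local average of slopes}

We have $L_\gamma'(\theta)=\int l'\,\dd\mu$, where $\mu$ is the probability measure with
density proportional to $e^{-\lambda l(x)}\phi_{1,\gamma}(x-\theta)$. Hence $|L_\gamma'|\leq1$.
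Moreover $L_\gamma'(\theta)>0$ for $\theta>0$, as is seen by pairing $x$ with $-x$: the function
$l$ is even and, for $x>0$, $q(x)>0$ and
$\phi_{1,\gamma}(x-\theta)>\phi_{1,\gamma}(x+\theta)$.

Let $Z\sim\mathcal{N}_1(0,1)$ and $M=2\,\E[e^{2|Z|}]/\E[e^{-|Z|}]$. Since $l$ is
$1$-Lipschitz, for $\gamma\leq1$ and $r>0$ we have
\[
\mu\big(\{x:|x-\theta|>r\}\big)\leq
\frac{\E\big[e^{|Z|}\mathbf{1}\{|Z|>r/\sqrt\gamma\}\big]}{\E[e^{-|Z|}]}
\leq\frac M2e^{-r/\sqrt\gamma}.
\]
Consequently, if $-1\leq a_1\leq l'\leq a_2\leq1$ almost everywhere on $[\theta-r,\theta+r]$, then
\begin{equation}\label{eq:local}
a_1-Me^{-r/\sqrt\gamma}\leq L_\gamma'(\theta)\leq a_2+Me^{-r/\sqrt\gamma}.
\end{equation}

Let $m_k$ be the midpoint of the flat piece $(\frac1{2k+1},\frac1{2k}]$ and $t_k<m_k$ that of
the steep piece $(\frac1{2k+2},\frac1{2k+1}]$. Both pieces are longer than $9r_k$, where
$r_k=(6k+6)^{-2}$. The sequence $r_k$ decays polynomially in $k$, whereas
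$\beta_{2^{k-1}}$ and $\gamma_{2^{k-1}}$ decay geometrically. There is therefore a $k_0\geq1$,
depending only on the schedule, such that for all $k\geq k_0$ and $n\geq2^{k-1}$,
\[
\gamma_n\leq1,\qquad\beta_n\leq r_k,\qquad Me^{-r_k/\sqrt{\gamma_n}}\leq4^{-k}.
\]
For such $k$ and $n$, \eqref{eq:local} with $r=r_k$ shows that
\begin{align}
|\theta_n-m_k|\leq2r_k&\implies g_n\leq2\cdot4^{-k}\leq2^{-k},\label{eq:flat}\\
|\theta_n-t_k|\leq2r_k&\implies g_n\geq1-4^{-k}.\label{eq:steep}
\end{align}

\subsubsection{The flat pieces delay the iterates}

Let $\theta_1\geq1+c_\beta2^{k_0}$. We show by induction on $k\geq k_0$ that
\begin{equation}\label{eq:slow}
\theta_n\geq m_k\quad\text{for all }n\leq2^k.
\end{equation}
This holds for $k=k_0$ because no step is longer than $c_\beta$. Let $k>k_0$ and suppose
that it holds for $k-1$. It suffices to check that
\begin{equation}\label{eq:barrier}
\theta_n\geq m_k+r_k(1-n2^{-k}),\qquad 2^{k-1}\leq n\leq2^k.
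\end{equation}
For $n=2^{k-1}$ this follows from $\theta_n\geq m_{k-1}\geq m_k+r_k$. Suppose that
\eqref{eq:barrier} holds for some $n\in[2^{k-1},2^k)$. If $\theta_n>m_k+2r_k$, then
$\theta_{n+1}\geq\theta_n-\beta_n\geq m_k+r_k$. Otherwise \eqref{eq:flat} applies, and
$\theta_{n+1}\geq\theta_n-r_k2^{-k}$. In both cases \eqref{eq:barrier} holds for $n+1$, which
proves \eqref{eq:slow}.

\subsubsection{The iterates visit the steep pieces}

By \eqref{eq:slow} every $\theta_n$ is positive. Hence $g_n>0$, and $\theta_n$ decreases to a
limit $\theta_\infty\geq0$. If $\theta_\infty$ were positive, $l'$ would be bounded away from zero on
$(\theta_\infty/2,\infty)$, and \eqref{eq:local} with $r=\theta_\infty/2$ would give
$\liminf_ng_n>0$. This is impossible, since $\sum_n\beta_ng_n\leq\theta_1$ and
$\sum_n\beta_n=\infty$. Thus $\theta_n\downarrow0$.

For $k\geq k_0$, let $n_k$ be the first $n$ such that $\theta_n\leq t_k$. By \eqref{eq:slow} we
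have $n_k>2^k$, so the step leading to $\theta_{n_k}$ has length at most $r_k$. Therefore
$|\theta_{n_k}-t_k|\leq r_k$, and \eqref{eq:steep} gives $g_{n_k}\geq1-4^{-k}$. As $|g_n|\leq1$
for all $n$, we conclude that $\limsup_n|g_n|=1$. \qed

\subsection{Proof of Proposition \ref{prop:cusp}}

Assumptions \ref{S1}--\ref{S2} again hold by Lemma~\ref{lem:check}. Let
$P_\gamma=l*\phi_{2,\gamma}$, which takes its values in $[0,1]$. Then $L_\gamma=P_\gamma$ for
\eqref{eq:moll}, and $L_\gamma=-\log(1-(1-e^{-1})P_\gamma)$ for \eqref{eq:lap}. In both cases
$\nabla L_\gamma$ is $\nabla P_\gamma$ multiplied by a factor in
$[1-e^{-1},e-1]\subset[1/2,2]$. Since $P_\gamma$ is even in $y$, the iterates are of the form
$\theta_n=(x_n,0)$. With $Z_1,Z_2$ independent standard normal variables,
\[
P_\gamma(x,0)=\P\big(\log|Z_2|+b\sqrt\gamma Z_1<-bx-\tfrac12\log\gamma\big).
\]
The density of $\log|Z_2|$ is $p(s)=\sqrt{2/\pi}\,\exp(s-e^{2s}/2)$. It is positive,
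Lipschitz, bounded by $1/2$ and increasing on $(-\infty,0]$, with $p(-1)>1/4$ and
$p(-4)<1/32$. The density $p_n(s)=\E[p(s-b\sqrt{\gamma_n}Z_1)]$ of
$\log|Z_2|+b\sqrt{\gamma_n}Z_1$ therefore converges uniformly to $p$, and we can fix $N\geq4$
such that, for all $n\geq N$,
\[
p_n\geq1/4\ \text{ on }[-1,0],\qquad p_n\leq1/32\ \text{ on }(-\infty,-4].
\]
Let $s_n=-bx_n-\frac12\log\gamma_n$. Then $g_n=(-b\,w_np_n(s_n),0)$ for some
$w_n\in[1/2,2]$ and, since $b^2c_\beta=4\kappa$, the recursion \eqref{eq:rec} becomes
\[
s_{n+1}-s_n=\frac\kappa n\Big(\frac n2\log\Big(1+\frac1n\Big)-4w_np_n(s_n)\Big),
\qquad\text{where}\quad\frac14\leq\frac n2\log\Big(1+\frac1n\Big)\leq\frac12.
\]
For $n\geq N$ this increment is at most $1$ in absolute value. It is non-positive if
$s_n\in[-1,0]$ and non-negative if $s_n\leq-4$. Moreover $x_N\geq x_1$, so that $s_N\leq0$ as
soon as $x_1\geq-(2b)^{-1}\log\gamma_N$. By induction, $s_n$ then stays in the compact interval
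$I=[\min\{s_N,-5\},0]$ for all $n\geq N$. Hence
$\liminf_n\|g_n\|\geq(b/2)\min_Ip>0$. \qed

\appendix

\section{A technical result for proving Propositions \ref{prop:stairs}--\ref{prop:cusp}}\label{app}

The following lemma is a special case of Proposition~2 of \citet{ACFG25}. It serves
only to check that the examples satisfy the assumptions, and we give a direct proof.

\begin{lemma}\label{lem:check}
Let $l\colon\R^d\to[0,\infty)$ be measurable and such that, for some $\alpha\in[0,1]$,
$|l(x)-l(x')|\leq\|x-x'\|^\alpha$ for all $x\neq x'$. Then \eqref{eq:moll} and
\eqref{eq:lap}, with $\ell(\cdot,u)=l$, satisfy \ref{S1}--\ref{S2} with $\bar\gamma_2=1$ and a
constant function $C$, for this value of $\alpha$ and for all smaller ones.
\end{lemma}

\begin{proof}
Assumption \ref{S1} holds with $c=0$. By the mean value theorem, and since
$\tilde\gamma^{-3/2}\leq\gamma^{1/2}\tilde\gamma^{-2}$ for $\tilde\gamma\leq\gamma$, Assumption~\ref{S2}
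holds as soon as, uniformly in $\theta\in\R^d$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:crit}
\nabla L_\gamma=O(\gamma^{\frac{\alpha-1}2}),\quad
\nabla^2L_\gamma=O(\gamma^{\frac\alpha2-1}),\quad
\partial_\gamma L_\gamma=O(\gamma^{-1}),\quad
\partial_\gamma\nabla L_\gamma=O(\gamma^{-\frac32}).
\end{equation}
These bounds become weaker when $\alpha$ decreases. In view of \eqref{eq:heat}, they follow
if every partial derivative of $L_\gamma$ in $\theta$ of order $j\in\{1,2,3\}$ is
$O(\gamma^{(\alpha-j)/2})$.

Let $D$ be a partial derivative of order $j$, let $f$ be $l$ or $e^{-l}$, and let
$Z\sim\mathcal{N}_d(0,I)$. Differentiating the kernel gives a polynomial $H$, with
$\E[H(Z)]=0$, such that
\[
D(f*\phi_{d,\gamma})(\theta)
=\gamma^{-j/2}\,\E\big[\big(f(\theta+\sqrt\gamma Z)-f(\theta)\big)H(Z)\big].
\]
For $f=l$ the difference is at most $\gamma^{\alpha/2}\|Z\|^\alpha$ in absolute value, which
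settles the case \eqref{eq:moll}. For $f=e^{-l}$ it is at most
$f(\theta)\gamma^{\alpha/2}\|Z\|^\alpha e^{\|Z\|^\alpha}$, while
$(f*\phi_{d,\gamma})(\theta)\geq f(\theta)\E[e^{-\|Z\|^\alpha}]$. Hence
$D(f*\phi_{d,\gamma})/(f*\phi_{d,\gamma})=O(\gamma^{(\alpha-j)/2})$. A derivative of order $j$ of
$\log(f*\phi_{d,\gamma})$ is a linear combination of products of such ratios, with orders
adding up to $j$. This settles the case \eqref{eq:lap}.
\end{proof}

\end{document}
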